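\documentclass[11pt]{scrartcl}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\ex}{ex}
\newcommand{\xparagraph}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\step}[1]{\smallskip\textit{(#1.)}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title{A $2^{n^{\Omega(1)}}$ Lower Bound for Complete Matrix and Graph Symmetry Breaking in CNF with Few Additional Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A complete symmetry breaking predicate (SBP) is a CNF formula that accepts exactly one assignment from each orbit of a permutation group. Anders, Brenner and Rattan showed that efficiently computable complete SBPs for matrix models or for graphs would place graph isomorphism in $\mathsf{coNP}$. Since this containment is expected to hold, their result does not rule out such predicates.

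We prove an unconditional lower bound, valid for every choice of representatives. For every $\epsilon>0$ there is a $\delta>0$ such that, for large $n$, every complete SBP with at most $n^{1-\epsilon}$ additional variables for the row-column symmetries of $n\times n$ Boolean matrices, or for graphs on $n$ vertices, has at least $2^{n^\delta}$ clauses. The bound extends to Johnson groups of every fixed arity $t\ge2$, to subgroups of polynomial index, and to row symmetry alone, where $O(n\log n)$ additional variables suffice for polynomial size. We also answer a question of Anders, Brenner and Rattan: if additional variables are unrestricted, efficient complete symmetry breaking passes from a group to its subgroups of polynomial index.
\end{abstract}

\section{Introduction}

When a combinatorial problem is encoded for a SAT solver, each candidate solution usually appears in many symmetric copies. The static way to remove them, due to Crawford, Ginsberg, Luks and Roy~\cite{CGLR}, is to add clauses that form a \emph{symmetry breaking predicate} (SBP). The predicate is \emph{complete} if it retains exactly one assignment per orbit. Two cases have received particular attention: \emph{matrix models}, whose rows and columns are interchangeable~\cite{Flener,KNW}, and \emph{graph search problems}, whose vertices are interchangeable~\cite{IC,Heule,CJS}. No complete predicate of polynomial size is known in either case.

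The classical explanations concern particular representatives. Recognizing the lexicographic leader of an orbit is intractable~\cite{BL,CGLR}, and the same holds for various other orderings~\cite{KNW,NW}. Luks and Roy~\cite{LR} proved exponential lower bounds for a natural class of lex-leader formulas. For graphs, complete lex-leader constraints have been computed up to eleven vertices, and they grow rapidly~\cite{IC,CJS}. A predicate, however, is free to choose its representatives. Using this freedom, Heule~\cite{Heule} found remarkably short complete predicates, which he calls perfect isolators, for graphs on few vertices.

Anders, Brenner and Rattan~\cite{ABR} began the complexity-theoretic study of arbitrary representatives. They proved that a polynomial time construction of complete SBPs for matrices or graphs would put graph isomorphism ($\mathsf{GI}$) in $\mathsf{coNP}$, even if circuits and additional variables are allowed. This shows that such a construction would be hard to find. It gives no evidence that none exists, because $\mathsf{GI}\in\mathsf{coNP}$ follows from standard derandomization assumptions~\cite{KvM}. In fact, they observed that Babai's canonical form~\cite{Babai} gives complete symmetry breaking \emph{circuits} of quasi-polynomial size for every permutation group.

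\subsection{Our Results}

We show that short complete predicates for matrices and graphs do not exist, unless they use many additional variables. No complexity assumption is needed, and the predicates need not be efficiently computable.

\xparagraph{Matrix Models.} Our main result covers row-column symmetry, as well as all of its subgroups that contain the even permutations of the rows.

\begin{theorem}\label{thm:matrix}
For every $\epsilon>0$ there is a $\delta>0$ such that the following holds for all sufficiently large $n$. Let $n\le n'\le 2^{n^\delta}$, and let $\Alt(n)\times 1\le G\le \Sym(n)\times\Sym(n')$ act on the entries of an $n\times n'$ Boolean matrix. Then every complete SBP for $G$ with at most $n^{1-\epsilon}$ additional variables has at least $2^{n^\delta}$ clauses.
\end{theorem}

\xparagraph{Johnson Actions.} The symmetries of graphs on $k$ vertices form the Johnson group $S_k^{(2)}$, which is $\Sym(k)$ acting on pairs. We treat all Johnson groups of fixed arity, their product actions, and their subgroups of small index at once.

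\begin{theorem}\label{thm:johnson}
For every $\epsilon>0$ there is a $\delta>0$ such that the following holds for all fixed positive integers $t,d$ with $td\ge2$ and all sufficiently large $k$. Let $G$ be a subgroup of index at most $2^{\sqrt k}$ in $S_k^{(t)}\wr\Sym(d)$, acting on $\binom{[k]}{t}^d$. Then every complete SBP for $G$ with at most $k^{1-\epsilon}$ additional variables has at least $2^{k^\delta}$ clauses.
\end{theorem}

Taking $t=2$ and $d=1$, every CNF formula in the edge variables that accepts exactly one graph from each isomorphism class has $2^{k^{\Omega(1)}}$ clauses. In the excluded case $t=d=1$, the $k-1$ clauses $x_1\le\dots\le x_k$ are complete for $\Sym(k)$.

Thus the hypotheses of Theorems~1.1 and~1.2 in~\cite{ABR} are false for predicates without additional variables, and such predicates are far larger than the quasi-polynomial circuits mentioned above. The versions of those theorems for circuits and for arbitrarily many additional variables are not affected. Some restriction on additional variables is unavoidable in our results, since every circuit becomes a CNF formula once each gate receives a variable.

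\xparagraph{The Number of Additional Variables.} Theorem~\ref{thm:matrix} applies even if only the rows are interchangeable. This case is usually regarded as easy, and it is listed as such in~\cite{ABR}, since one can sort the rows. The sorting formula given there is short, but it is not in CNF. We show in Section~\ref{sec:upper} that, for $n\times n$ matrices with interchangeable rows, the least number of additional variables that permits a complete predicate of polynomial size is $n^{1\pm o(1)}$. So the exponent $1-\epsilon$ in Theorem~\ref{thm:matrix} cannot be replaced by any constant larger than~$1$.

\xparagraph{Subgroups of Small Index.} If additional variables are unrestricted, efficient symmetry breaking for a subgroup of polynomial index gives efficient symmetry breaking for the whole group~\cite{ABR}. The first open question of~\cite{ABR} asks for the converse. We prove it.

\begin{theorem}\label{thm:index}
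Given generators of $H\le G\le\Sym(n)$ and a complete symmetry breaking circuit $\psi$ with additional variables for $G$, a complete SBP with additional variables for $H$ can be computed in time polynomial in the length of the input and in $|G:H|$.
\end{theorem}

\xparagraph{Techniques.} The lower bounds use the incompressibility method~\cite{LV}. The basic step is familiar from Razborov's proof of the switching lemma~\cite{Razborov,FL} and is related to the satisfiability coding lemma~\cite{PPZ}: a short clause that is falsified by an approximation of a satisfying assignment locates an error in the approximation.

The difficulty is that the predicate chooses the order of the $n$ rows. This choice can store about $n\log n$ bits, which is just enough to tell each row a column in which it differs from its nearest neighbor. To obtain a contradiction, we must extract \emph{more} than $\log n$ bits per row. We use matrices with three layers. Dense \emph{masks} limit the use of long clauses. Very sparse \emph{marks} distinguish rows that are otherwise equal, and they account for almost $\log n$ bits per row. The surplus comes from \emph{patterns} of intermediate density. If the predicate did not locate a pattern entry in almost every row, then three rows could exchange entries along a triangle in both directions, and two symmetric matrices would be accepted.

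\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, and logarithms are binary.

\subsection{Permutation Groups}

The \emph{Johnson group} $S_k^{(t)}$ is $\Sym(k)$ in its action on the $t$-subsets of $[k]$. In the \emph{product action} of $S_k^{(t)}\wr\Sym(d)$ on $d$-tuples of such subsets, a separate copy of $\Sym(k)$ acts on each coordinate, and $\Sym(d)$ permutes the coordinates. Orders of permutation groups and membership in them can be computed from generators in polynomial time~\cite{Seress}. We need the following special case of~\cite[Theorem~5.2A]{DM}.

\begin{lemma}\label{lem:dm}
For sufficiently large $k$, every subgroup of index at most $2^{\sqrt k}$ in $\Alt(k)$ contains $\Alt([k]\setminus\Delta)$ for some $\Delta\subseteq[k]$ with $|\Delta|\le\sqrt k$.
\end{lemma}

\subsection{Notions of Symmetry Breaking}

We use the definitions of~\cite{ABR}. Let $G\le\Sym(\Omega)$, and let $\psi$ be a Boolean circuit whose variables are the elements of $\Omega$ and possibly some \emph{additional variables}. We call $\psi$ a \emph{complete symmetry breaking circuit} for $G$ if each $G$-orbit on $\{0,1\}^\Omega$ contains exactly one assignment that extends to a satisfying assignment of $\psi$. The extension need not be unique. If $\psi$ is a CNF formula, we call it a \emph{complete SBP}. Clauses may have any length, and we assume that none is a tautology.

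\subsection{Descriptions}

We write $K(x\mid y)$ for the prefix Kolmogorov complexity of $x$ given $y$, and use two facts about it~\cite{LV}. First, if a fixed algorithm, the \emph{decoder}, recovers $x'$ from $x$, $y$ and a self-delimiting description of $b$ bits, then $K(x'\mid y)\le K(x\mid y)+b+O(1)$. The running time of the decoder is irrelevant. Second, if $x$ is uniformly distributed on a set of size $N$ and independent of $y$, then $K(x\mid y)\ge\log N-b$ with probability at least $1-2^{-b}$. Whenever a construction below has several choices, it takes the first one in a fixed order.

\section{Row-Column Symmetries}\label{sec:rows}

Both lower bounds follow from a statement about row permutations alone. It concerns a family of formulas, which will later absorb the column permutation and the additional variables.

\begin{theorem}\label{thm:core}
For every $0<\alpha\le1/40$ there is a $\delta>0$ such that the following holds for all sufficiently large $n$ and $m=\lfloor n^{1-\alpha}\rfloor$. Let $\Phi$ be a family of at most $2^{mn^\delta}$ CNF formulas in the entries of an $n\times m$ Boolean matrix. Suppose that
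\begin{itemize}[nosep]
\item[(E)] for every matrix, some permutation of its rows is accepted by some $\phi\in\Phi$, and
\item[(U)] no $\phi\in\Phi$ accepts two distinct matrices that differ by an even permutation of the rows.
\end{itemize}
Then some formula in $\Phi$ has more than $2^{n^\delta}$ clauses.
\end{theorem}

Suppose that the theorem fails for some $\alpha$. Then there are an infinite set of values of $n$, integers $w=n^{o(1)}$ with $w\ge\log^2n$, and families $\Phi$ satisfying (E) and (U), such that $|\Phi|\le2^{mw}$ and each formula has at most $2^w$ clauses. All asymptotic notation refers to this set of values of $n$. We reach a contradiction in Section~\ref{sec:finish}.

\subsection{The Hard Matrices}

Set
\[
\beta=\tfrac65\alpha,\qquad \gamma=2\alpha,\qquad \eta=1/\lceil n^\beta\rceil,\qquad h=\lceil n^\gamma\rceil,\qquad L=\lceil h/w\rceil,\qquad W=w^3 .
\]
Divide the $n$ rows into $g=\lfloor n/h\rfloor$ \emph{blocks}, each with between $h$ and $2h$ rows. We identify subsets of $[m]$ with vectors in $\{0,1\}^m$, and make the following independent random choices.
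\begin{itemize}
\item Block $i$ receives a uniformly random \emph{mask} $\mu_i\in\{0,1\}^m$.
\item Each block receives $L$ \emph{patterns}. A pattern is a subset of $[m]$ that contains each column independently with probability $\eta$.
\item Each row $p$ receives a uniformly random index in $[L]$, which selects a pattern $P_p$ of its block, and a sequence of $w$ uniformly random columns, its \emph{marks}. Let $\omega$ be the list of these choices for all rows, and let $Z_p$ consist of $P_p$ and the marks of $p$.
\item We draw lists $H_1,\dots,H_n$, each consisting of $w^2$ uniformly random elements of $[n]$. They are only needed in Lemma~\ref{lem:triangles}.
\end{itemize}
In the hard matrix, a row $p$ of block $i$ equals $\mu_i\oplus Z_p$. Let $B_0$ consist of the integer parameters above, the division into blocks, $\Phi$, the patterns and the lists $H_j$. Let $B$ consist of $B_0$ and the masks.

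\begin{lemma}\label{lem:random}
With probability $1-o(1)$, all of the following hold.
\begin{enumerate}[label=(R\arabic*)]
\item Any two masks differ in at least $m/3$ columns. In each block, every pattern has at most $2\eta m$ elements, any two patterns differ in more than $2w$ columns, every column lies in at most $2\eta L$ patterns, and any two columns lie in at most $w$ common patterns.
\item For each block and each $U\subseteq[m]$ with $|U|\ge w/\eta$, fewer than $w/\eta$ patterns $P$ of the block satisfy $|P\cap U|<\eta|U|/2$.
\item Call a Boolean assignment to $w^2$ columns \emph{compatible} with block $i$ if, for some pattern $P$ of the block, it disagrees with $\mu_i$ in at most $w$ columns outside $P$. Each such assignment is compatible with at most $w$ blocks.
\item In each block, the sets $Z_p$ are distinct, and for every column $a$ at most $8\eta h$ rows $p$ satisfy $a\in P_p$. For every pattern $P$ of the block, at most $w$ of these rows have a mark in $P$. In total, only $o(n)$ rows share a mark with another row of their block.
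\item $K(\mu_1,\dots,\mu_g\mid B_0)\ge gm-\log n$ and $K(\omega\mid B)\ge n\log(Lm^w)-\log n$.
\end{enumerate}
\end{lemma}

\begin{proof}
The quantities $\eta m$ and $\eta L$ are $n^{\Omega(1)}$, whereas $w\eta^2h=o(1)$ because $\gamma<2\beta$. A binomial variable with mean $o(1)$ exceeds $w$ with probability at most $2^{-w}$. Hence (R1) follows from Chernoff bounds and a union bound over polynomially many events.

For (R2), a pattern meets a fixed set of size $u$ in fewer than $\eta u/2$ columns with probability at most $e^{-\eta u/8}$. So the failure probability is at most
\[
g\sum_{u\ge w/\eta}m^uL^{w/\eta}e^{-wu/8}\le g\sum_{u\ge w/\eta}\bigl(n^2e^{-w/8}\bigr)^u=o(1).
\]

For (R3), fix an assignment, a block and a pattern index. Each of the $w^2$ columns is a disagreement outside the pattern independently with probability $(1-\eta)/2$. So the assignment is compatible with the block with probability at most $Le^{-\Omega(w^2)}$. Since blocks are independent, the failure probability is at most $(2m)^{w^2}(gL)^we^{-\Omega(w^3)}=o(1)$.

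For (R4), fix patterns satisfying (R1). A row has $a\in P_p$ with probability at most $2\eta$. It has this property and a mark in $P$ with probability at most $4w\eta^2$. The two bounds follow as before. If $Z_p=Z_q$, then all marks of $p$ lie in $Z_q$, which has probability at most $(3\eta)^w$. A given row shares a mark within its block with probability at most $2hw^2/m=o(1)$, and Markov's inequality applies. Finally, (R5) is the counting bound for Kolmogorov complexity.
\end{proof}

By (E), some $\phi\in\Phi$ accepts a matrix $X$ obtained by permuting the rows of the hard matrix. We choose $\phi$ and the permutation without looking at the lists $H_j$. We fix an outcome that satisfies (R1)--(R5) and avoids one further event of probability $o(1)$, specified in the proof of Lemma~\ref{lem:triangles}.

From now on, rows are indexed by their \emph{positions in $X$}. In particular, $B$ does not tell the decoder which block a row belongs to. A \emph{cell} is a pair $(p,a)\in[n]\times[m]$, and the cells of a clause are those whose variables occur in it. Let $Z=\{(p,a):a\in Z_p\}$. For a set $Y$ of cells, let $X[Y]$ be the matrix obtained by writing in each row the mask of its block and then flipping the cells in $Y$. We call $Y$ \emph{accepted} if $\phi$ accepts $X[Y]$, and \emph{rejected} otherwise. Since $X[Z]=X$ satisfies $\phi$,
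\begin{equation}\label{eq:point}
\text{if $Y\subseteq Z$, then every clause falsified by $X[Y]$ has a cell in $Z\setminus Y$.}
\end{equation}

Unless stated otherwise, the decoder knows $B$ and $\phi$. As $\phi$ can be specified with $mw=o(n)$ bits, (R5) gives
\begin{equation}\label{eq:omega}
K(\omega\mid B,\phi)\ge n\log(Lm^w)-o(n).
\end{equation}

\subsection{States and Their Excess}

We reveal $X$ to the decoder gradually. A \emph{state} $\sigma$ assigns one of four types to each row $p$, and specifies one of the $w$ marks if the type is \emph{marked}.
\begin{center}
\begin{tabular}{llll}
\toprule
type & revealed data & flipped columns & weight\\
\midrule
empty & none & $\emptyset$ & $0$\\
plain & the pattern index & $P_p$ & $0$\\
marked & one mark $a_p$ and its index in $[w]$ & $\{a_p\}$ & $\log m-\log h$\\
full & the pattern index and all marks & $Z_p$ & $w\log m$\\
\bottomrule
\end{tabular}
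\end{center}
The third column defines a set of cells $Y(\sigma)\subseteq Z$. We call $\sigma$ accepted if $Y(\sigma)$ is. The \emph{record} of $\sigma$ lists the block, the type and the revealed data of every row. A decoder that knows a record can compute $X[Y]$ for any given $Y$. The \emph{excess} of $\sigma$ is
\[
\ex(\sigma)=\frac{K(\text{record of }\sigma\mid B,\phi)-\text{total weight of the rows}}{\log n}.
\]
Accordingly, a \emph{unit} is $\log n$ bits. The error terms in the next lemma are uniform in $\sigma$.

\begin{lemma}\label{lem:excess}
Every state satisfies $\ex(\sigma)\ge-o(n)$. Every accepted state satisfies $\ex(\sigma)\le o(n)$.
\end{lemma}

\begin{proof}
\step{Lower Bound} We can recover $\omega$ from the record if we add, for each nonempty row, its original index within its block, followed by all unrevealed entries of $\omega$. For a nonempty row, the length of its revealed entries minus the length of this index is at least its weight minus $O(\log w)$. The claim follows from~\eqref{eq:omega}.

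\step{Upper Bound} We first describe the rows of each block without their positions. The numbers of rows of each type, and the multisets of pattern indices of the plain and of the full rows, take $O(h)$ bits. We list the marks of the full rows, sorted by pattern index, using $w\log m+O(1)$ bits per row. If there are $j\le 2h$ marked rows, the multiset of their revealed marks takes
\[
\log\binom{m+j}{j}+O(1)\le j(\log m-\log h)+O(h)
\]
bits. This determines $X[Y(\sigma)]$ up to the order of its rows. By (U), at most two of the resulting matrices are accepted, so one more bit determines $X[Y(\sigma)]$.

Finally, we give the type of each row, and the index of the mark of each marked row, using $O(n\log w)$ bits. By (R1), the vector in a row determines its block and hence its flipped columns. By (R1) and (R4), these columns and the type determine which of the listed data belong to the row. The record is thus described with $O(n\log w)$ bits more than the total weight.
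\end{proof}

A row \emph{moves} when more of its data are revealed, so each row moves at most twice. The \emph{nominal cost} of a move is $\log L$ bits if it reveals the pattern index, plus $\log m$ bits for each newly revealed mark. By the table, this exceeds the increase in weight by at most $\log h$ if the row was empty, and does not exceed it otherwise. Suppose that a sequence of moves leads from $\sigma$ to $\sigma'$, that $e$ rows cease to be empty, and that we describe these moves with $s$ units less than their nominal cost. Then
\begin{equation}\label{eq:moves}
\ex(\sigma')\le\ex(\sigma)+\gamma e-s+o(n).
\end{equation}
We say that the moves \emph{save} $s$ units. The error term absorbs $o(1)$ units per move and $O(n\log w)$ further bits, and we omit such costs when stating savings. In particular, we may name the kind of each move and the indices of the marks involved, and we may name a bounded number of subsets of the rows.

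The main source of savings is a cell $(p,a)\in Z\setminus Y(\sigma)$ that is known to the decoder. To \emph{use} this cell means the following. If $a\in P_p$, then $P_p$ is one of at most $2\eta L$ patterns, and revealing it saves $\beta$ units. Otherwise $a$ is an unrevealed mark, and revealing it saves $1-\alpha$ units. If $p$ was empty, it becomes plain or marked, respectively. If $p$ was plain or marked, we make it full, paying the nominal cost for its remaining data.

\subsection{The Formula Locates a Mark in Almost Every Row}

Our first estimate allows clauses to range over whole blocks. For this reason it loses $\gamma$ units per mark.

\begin{lemma}\label{lem:coarse}
Let $\theta=1-\alpha-\gamma$. If $\sigma$ has $e$ empty and $f$ plain rows, then
\[
\ex(\sigma)\ge\theta(e+f)-\gamma e-o(n).
\]
In particular, an accepted state has only $o(n)$ empty or plain rows.
\end{lemma}

\begin{proof}
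The last assertion follows from the inequality and Lemma~\ref{lem:excess}, since $\theta>\gamma$.

\step{Long Clauses} A \emph{tile} is the set of cells in one column and in the rows of one block. Each tile corresponds to one bit of one mask. Let $Z^0=\{(p,a):a\in P_p\}$. We build a set $Q$ of tiles, starting with $Q=\emptyset$. While some clause is falsified by some $X[Y]$ with $Z^0\subseteq Y\subseteq Z$ and meets at least $W$ tiles outside $Q$, we add the first $W$ of these tiles to $Q$. Given the blocks of the rows, $Q$ is determined by the list of selected clauses, which takes $|Q|w/W+O(\log n)$ bits.

We bound $|Q|$ by describing the masks to a decoder that only knows $B_0$. We give it this list, as well as $\phi$, $\omega$ and the row permutation, which take $O(nw\log n)$ bits. At most $nw$ tiles contain a cell of $Z\setminus Z^0$. On any other tile of $Q$, the set $Y$ for which the tile was added agrees with $Z^0$. A literal of the selected clause therefore determines the mask bit of this tile. We give all remaining mask bits explicitly. By (R5),
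\[
|Q|-nw\le|Q|w/W+O(nw\log n).
\]
Hence $|Q|=O(nw^2)$, and the list takes $O(n)$ bits. So we may assume that the decoder knows $Q$.

\step{Reaching an Accepted State} Starting from $\sigma$, make the empty rows plain and the marked rows full, at nominal cost. Now there are $e+f$ plain rows, and all other rows are full.

Suppose that $j$ plain rows have a cell of $Z\setminus Z^0$ in a tile of $Q$. We describe one such cell for each of them with
\[
\log\binom{2h|Q|}{j}+O(\log n)\le j\log h+O(n\log w)
\]
bits, and use these cells. This saves $\theta$ units per row.

From now on, let $Y\subseteq Z$ be any rejected set that contains the cells of the current state and is known to the decoder. No cell of $Z\setminus Y$ lies in a tile of $Q$. The first clause falsified by $X[Y]$ has fewer than $2hW$ cells outside the tiles of $Q$. By~\eqref{eq:point}, we can name a cell of $Z\setminus Y$ with $\gamma+o(1)$ units. This cell is a mark, so using it gives a net saving of $\theta$ units. We call this a \emph{repair}.

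We repair the current state until it is accepted, which happens at the latest when all rows are full. Let $\sigma'$ be the result, and let $f'$ be its number of plain rows. By~\eqref{eq:moves} and Lemma~\ref{lem:excess},
\[
-o(n)\le\ex(\sigma')\le\ex(\sigma)+\gamma e-\theta(e+f-f')+o(n).
\]
It remains to prove that $f'=o(n)$.

\step{Equal Rows} We continue from $\sigma'$, repairing whenever the state is rejected. Suppose that the current set $Y$ is accepted, and that three plain rows of one block have the same pattern $P$. For $a\notin P$, flipping column $a$ in one of these rows gives three distinct matrices that differ by $3$-cycles. By (U), at most one of them is accepted. So for one of the three rows, say $p$, the set
\[
A=\{a\in[m]:Y\cup\{(p,a)\}\text{ is accepted}\}
\]
has size at most $m/3+|P|\le m/2$. The decoder can find $p$ and $A$ by itself.

If all marks of $p$ lie in $A$, we make $p$ full and save $w$ bits, which is more than one unit. Otherwise we reveal a mark $a\notin A$ at nominal cost. Then $Y\cup\{(p,a)\}\subseteq Z$ is rejected, and a repair saves $\theta$ units on another mark. We make both $p$ and the row of that mark full. In each case, we save at least $\theta/2$ units per moved row.

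The process ends with at most $2gL=o(n)$ plain rows. It starts with $\ex(\sigma')\le o(n)$, and it ends with excess at least $-o(n)$. By~\eqref{eq:moves}, only $o(n)$ rows have moved. Hence $f'=o(n)$.
\end{proof}

\subsection{Making Clauses Short}

To remove the loss of $\gamma$ units, we separate the rows that occur often in clauses meeting many rows. Such rows give away their blocks. Let $\sigma_\emptyset$ be the state in which all rows are empty.

\begin{lemma}\label{lem:fine}
There are sets $J_p\subseteq[m]$ with $|J_p|\le w^2$, a set $S$ of \emph{saturated} rows and a set of $o(n)$ \emph{spoiled} rows, which together can be described with $O(n)$ bits, such that the following hold.
\begin{enumerate}[label=(\alph*)]
\item $\ex(\sigma_\emptyset)\le(1-\gamma)(n-|S|)+o(n)$.
\item Call a state $\sigma$ \emph{prepared} if all saturated and all spoiled rows are full, and $Y(\sigma)$ contains every $(p,a)\in Z$ with $a\in J_p$. Let $\sigma$ be prepared, and let $Y$ be rejected with $Y(\sigma)\subseteq Y\subseteq Z$. Given these sets, the record of $\sigma$ and $Y$, a cell of $Z\setminus Y$ can be named with $O(\log w)$ bits.
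\end{enumerate}
\end{lemma}

\begin{proof}
\step{Many Cells in One Row} We build a set $V_i\subseteq[m]$ for each block $i$, starting with $V_i=\emptyset$. Suppose that there are a clause $C$ of $\phi$, a position $p\in[n]$, a block $i$, and a set $A$ consisting of a pattern of block $i$ and at most $w$ further columns, such that
\begin{itemize}[nosep]
\item all literals of $C$ in position $p$ and in columns outside $A$ are false under $\mu_i$, and
\item at least $W$ of these literals lie in columns outside $V_i$.
\end{itemize}
Then we add the first $W$ such columns to $V_i$, and repeat. We do not require that $p$ belongs to block $i$. So the sets $V_i$ are computable from $B$ and $\phi$.

Given $B_0$ and $\phi$, each step is specified by $O(w\log n)=o(W)$ bits and determines $W$ new mask bits. Since $\phi$ costs $mw$ bits, (R5) gives $\sum_i|V_i|\le3mw$.

Call a row $p$ of block $i$ \emph{spoiled} if $Z_p\cap V_i\ne\emptyset$. At most $3g/w$ blocks have $|V_i|>mw^2/g$, and they contain $o(n)$ rows. In any other block, the fraction of the $Lm^w$ choices for a row that make it spoiled is at most
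\[
|V_i|(2\eta+w/m)\le n^{\gamma-\alpha-\beta+o(1)}=n^{-\alpha/5+o(1)}.
\]
After naming the original indices of the spoiled rows with $n$ bits, we thus save $\Omega(\log n)$ bits in the description of $\omega$ for each spoiled row in these blocks. By~\eqref{eq:omega}, there are $o(n)$ spoiled rows.

\step{Cells in Many Rows} Start with $J_p=\emptyset$, and call $p$ \emph{saturated} once $|J_p|=w^2$. Call a cell $(p,a)$ \emph{new} if $p$ is not saturated and $a\notin J_p$. Suppose that some clause is falsified by some $X[Y]$ with $Y\subseteq Z$ and has new cells in at least $W$ rows. For each of the first $W$ such rows $p$, we add the column of the first new cell of the clause to $J_p$, and we note the value that falsifies its literal. We repeat this as long as possible. There are at most $nw^2/W=n/w$ steps. Hence the list of selected clauses takes $O(n)$ bits, and it determines the sets $J_p$ and the noted values.

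If $p$ belongs to block $i$, the values noted for $p$ agree with $\mu_i$ on $J_p\setminus Z_p$. So, by (R3), the block of a saturated row is one of at most $w$ candidates known to the decoder. The block of any other row costs $\log g+O(1)\le(1-\gamma)\log n+O(1)$ bits. This proves~(a).

\step{Naming a Cell} For (b), take the first clause falsified by $X[Y]$. List its cells $(p,a)\notin Y$ for which $p$ is not full and $a\notin J_p\cup V_i$, where $i$ is the block of $p$. As $\sigma$ is prepared, every cell of $Z\setminus Y$ meets these conditions. By~\eqref{eq:point}, the list contains such a cell.

The listed cells are new, so they lie in fewer than $W$ rows. In each of these rows, fewer than $W$ listed cells lie outside $Z$. Otherwise the construction of $V_i$ could have continued with $A=Z_p$. Hence one of the first $W^2$ listed cells belongs to $Z\setminus Y$.
\end{proof}

We now define a particular state $\sigma_0$. Start from $\sigma_\emptyset$, and make the saturated and the spoiled rows full at nominal cost. Go through the other rows in order. While row $p$ has a cell of $Z$ in a column of $J_p$ that is not yet flipped, name this cell with $O(\log w)$ bits and use it. The resulting state is prepared, and so are all later states. While the state is rejected, use the cell provided by Lemma~\ref{lem:fine}(b). Let $\sigma_0$ be the accepted state in which this ends.

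\subsection{Triangles}

By Lemma~\ref{lem:coarse}, almost all rows of $\sigma_0$ are marked or full. We now rule out the first possibility.

\begin{lemma}\label{lem:triangles}
The state $\sigma_0$ has only $o(n)$ marked rows.
\end{lemma}

\begin{proof}
Starting from $\sigma_0$, make full all empty rows, all plain rows, and all rows that share a mark with another row of their block. Only $o(n)$ rows move, so the excess is still at most $o(n)$. Now every row is marked or full, and the columns $a_p$ of the marked rows of a block are distinct.

For distinct marked rows $p,q$ of the same block, we write $p\to q$ if $a_q\in P_p$. A \emph{triangle} is a triple $(p,q,r)$ of distinct marked rows of the same block. It is \emph{present} if $p\to q\to r\to p$. It is \emph{rejected} in a state $\sigma$ if the set
\[
Y_{pqr}=Y(\sigma)\cup\{(p,a_q),(q,a_r),(r,a_p)\}
\]
is rejected. For a present triangle, $Y_{pqr}\subseteq Z$.

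In $Y_{pqr}$, the rows $p,q,r$ have the flipped columns $\{a_p,a_q\},\{a_q,a_r\},\{a_r,a_p\}$. In $Y_{prq}$ they have $\{a_r,a_p\},\{a_p,a_q\},\{a_q,a_r\}$. The three rows share a mask, so the two matrices are distinct and differ by a $3$-cycle. By (U),
\begin{equation}\label{eq:orient}
\text{at least one of the triangles $(p,q,r)$ and $(p,r,q)$ is rejected.}
\end{equation}

\step{Removing Present Rejected Triangles} We repeat the following two steps as long as one of them applies.
\begin{enumerate}
\item If the state is rejected, use the cell provided by Lemma~\ref{lem:fine}(b). One row becomes full, and we save at least $\beta$ units.
\item Suppose that the state is accepted and that at least $n/w$ rows lie in present rejected triangles. In the $j$-th execution of this step, name the first such row $p$ in the list $H_j$, with $O(\log w)$ bits. Name the other two rows of a present rejected triangle $(p,q,r)$ with $2\gamma+o(1)$ units. Name a cell of $Z\setminus Y_{pqr}$ by Lemma~\ref{lem:fine}(b). Make $p,q,r$ and the row of this cell full.
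\end{enumerate}
Step~2 fails if $H_j$ contains no suitable row. The states constructed so far are well defined whether or not (R1)--(R5) hold, and the state before the $j$-th execution does not depend on $H_j$. So the probability that Step~2 ever fails is at most $n(1-1/w)^{w^2}=o(1)$. This is the further event that we have excluded.

We compute the savings in Step~2. The decoder knows one element of each of $P_p,P_q,P_r$, which saves $3\beta$ units. If the named cell lies in a fourth row, or outside the pattern of its row, it saves at least another $\beta$ units. Otherwise it is a second element of one of the three patterns. By (R1), this pattern is then one of at most $w$ candidates, which saves another $\gamma-\beta<\beta$ units. The net saving is at least
\[
3\beta+(\gamma-\beta)-2\gamma=\tfrac25\alpha
\]
units, and at most four rows move. So both steps save $\Omega(1)$ units per moved row. By~\eqref{eq:moves} and Lemma~\ref{lem:excess}, only $o(n)$ rows move in total.

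The process ends in an accepted state $\sigma_1$. Let $R$ be the set of its marked rows that lie in no present rejected triangle. All but $o(n)$ marked rows of $\sigma_0$ belong to $R$. Suppose, for a contradiction, that $|R|\ge cn$ for a constant $c>0$ and infinitely many $n$. Implicit constants may now depend on $c$. We describe the patterns of the rows in $R$, given the record of $\sigma_1$, with a saving of $\Omega(n)$ units.

\step{Avoiding Triangles Is Atypical} There are $\Omega(g)$ blocks that each contain $\Omega(h)$ rows of $R$. In such a block, choose disjoint sets $R_1,R_2,R_3\subseteq R$ of equal size $N=\Omega(h)$. Let $\mathcal T$ be the set of rejected triangles in $R_1\times R_2\times R_3$. By~\eqref{eq:orient}, we may assume that $|\mathcal T|\ge N^3/2$, after exchanging $R_2$ and $R_3$ if necessary. The decoder can compute $\mathcal T$ from the three sets. No triangle in $\mathcal T$ is present.

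Let $U$ be a set of at least $w/\eta$ marked rows of the block. Call a marked row $p\notin U$ of the block \emph{deficient for $U$} if $p\to q$ for fewer than $\eta|U|/2$ rows $q\in U$. The columns $a_q$ are distinct. So, by (R2), a decoder that knows $U$ has fewer than $w/\eta$ candidates for the pattern of a deficient row. This saves $\gamma-\beta$ units. We reveal the patterns of $R_1$, $R_2$ and $R_3$ in this order, and show that this saving occurs for $\Omega(h)$ rows in one of the three rounds.

\emph{Round 1.} For $p\in R_1$, let $U_p$ consist of those $q\in R_2$ for which $(p,q,r)\in\mathcal T$ for at least $N/4$ rows $r$. There are at least $N^2/4$ pairs with $q\in U_p$. Hence at least $N/8$ rows $p$ have $|U_p|\ge N/8\ge w/\eta$. If at least half of these rows are deficient for $U_p$, we are done. Otherwise there are $\Omega(\eta h^2)$ arcs $p\to q$ with $q\in U_p$. We call these arcs \emph{good}.

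\emph{Round 2.} By (R4), at most $8\eta h$ arcs enter any row. So $\Omega(h)$ rows $q\in R_2$ are each entered by $\Omega(\eta h)$ good arcs. For such a row, let $U_q$ consist of those $r\in R_3$ for which $(p,q,r)\in\mathcal T$ for at least an eighth of the good arcs $p\to q$. By averaging, $|U_q|\ge N/8$. The decoder knows $U_q$ after Round~1. If at least half of these rows $q$ are deficient for $U_q$, we are done. Otherwise there are $\Omega(\eta^2h^3)$ paths $p\to q\to r$ with $(p,q,r)\in\mathcal T$.

\emph{Round 3.} At most $(8\eta h)^2$ of these paths end in any one row. So $\Omega(h)$ rows $r\in R_3$ are each the end of $\Omega(\eta^2h^2)$ of them. For such a row, let $U_r\subseteq R_1$ be the set of starting points of these paths. The decoder knows $U_r$ after Round~2. The middle row of a path from $p$ to $r$ has a mark in $P_p$ and has $a_r$ in its pattern. By (R4), there are at most $w$ such rows. Since $2\gamma>3\beta$, we obtain
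\[
|U_r|=\Omega(\eta^2h^2/w)\ge w/\eta .
\]
An arc $r\to p$ with $p\in U_r$ would complete a present triangle in $\mathcal T$. So there is no such arc, and $r$ is deficient for $U_r$.

Naming the sets $R_1,R_2,R_3$ and the deficient rows in all blocks takes $O(n)$ bits. Revealing everything else at nominal cost, we make all rows full and save $\Omega(gh)=\Omega(n)$ units. As $\ex(\sigma_1)\le o(n)$, the final state has excess $-\Omega(n)$. This contradicts Lemma~\ref{lem:excess}.
\end{proof}

\subsection{Hardness of Breaking Row-Column Symmetries}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
We derive incompatible bounds on the number of saturated rows.

\step{Few Rows Are Saturated} Lemmas~\ref{lem:coarse} and~\ref{lem:fine}(a) give
\[
(1-5\alpha)n-o(n)\le\ex(\sigma_\emptyset)\le(1-2\alpha)(n-|S|)+o(n).
\]
Since $\alpha\le1/40$, it follows that $|S|\le\frac{3\alpha}{1-2\alpha}n+o(n)\le\frac3{38}n+o(n)$.

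\step{Many Rows Are Saturated} By Lemmas~\ref{lem:coarse} and~\ref{lem:triangles}, all but $o(n)$ rows of $\sigma_0$ are full. Consider a full row that is neither saturated nor spoiled. The construction of $\sigma_0$ used two cells in this row, and each was named with $O(\log w)$ bits. At most one of them belongs to the pattern. So the row saved at least $1-\alpha+\beta$ units. By Lemma~\ref{lem:excess}, \eqref{eq:moves} and Lemma~\ref{lem:fine}(a),
\begin{align*}
-o(n)\le\ex(\sigma_0)&\le(1-\gamma)(n-|S|)+\gamma n-(1-\alpha+\beta)(n-|S|)+o(n)\\
&=2\alpha|S|-\tfrac{\alpha}{5}(n-|S|)+o(n).
\end{align*}
Hence $|S|\ge n/11-o(n)$. Since $1/11>3/38$, this is a contradiction.
\end{proof}

To apply the theorem to a group $G\le\Sym(\Omega)$, we embed a matrix into $\Omega$. An $n\times m$ \emph{grid} is an injection $\iota\colon[n]\times[m]\to\Omega$. It is \emph{alternating} if for every $\pi\in\Alt(n)$ some element of $G$ maps $\iota(p,a)$ to $\iota(p^\pi,a)$ for all cells $(p,a)$. The images of an alternating grid under $G$ are again alternating. A \emph{placement} of $\iota$ is such an image, taken up to the order of its rows.

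\begin{corollary}\label{cor:grid}
For every $0<\alpha\le1/40$ there is a $\delta>0$ such that the following holds for all sufficiently large $n$ and $m=\lfloor n^{1-\alpha}\rfloor$. If $G$ has an alternating $n\times m$ grid with at most $2^{mn^\delta}$ placements, then every complete SBP for $G$ with at most $m$ additional variables has at least $2^{n^\delta}$ clauses.
\end{corollary}

\begin{proof}
Let $\psi$ be such a predicate, and let $\iota$ be the grid. Choose one grid $\kappa$ for each placement. For each $\kappa$ and each assignment $y$ to the additional variables, let $\phi_{\kappa,y}$ be obtained from $\psi$ by substituting $y$ and setting all variables of $\Omega$ outside $\kappa$ to $0$. This is a formula in the entries of an $n\times m$ matrix, and it has no more clauses than $\psi$.

Write a matrix on $\iota$ and zeros elsewhere. The representative of the orbit of this assignment consists of the same matrix on an image of $\iota$, and zeros elsewhere. So some $\phi_{\kappa,y}$ accepts a row permutation of the matrix, and (E) holds. Two matrices that differ by an even row permutation, written on $\kappa$ with zeros elsewhere, lie in the same $G$-orbit. So (U) holds. The family has at most $2^{m+mn^\delta}$ members. It suffices to take for $\delta$ half of the constant in Theorem~\ref{thm:core}.
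\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
Apply Corollary~\ref{cor:grid} with $\alpha=\min\{\epsilon,1/40\}$. The first $m$ columns form an alternating grid. A placement is determined by the images of these columns, so there are at most $(n')^m\le2^{mn^\delta}$ placements.
\end{proof}

\section{Johnson Actions}

\subsection{Graphs, Hypergraphs and Product Actions}

For graphs, we use the bipartite graphs in which almost all vertices lie on one side. The same construction works in general.

\begin{proof}[Proof of Theorem~\ref{thm:johnson}]
Let $\alpha=\min\{\epsilon/2,1/40\}$, $n=k-\lceil2k^{1-\alpha}\rceil$ and $m=\lfloor n^{1-\alpha}\rfloor$. For large $k$, we have $m\ge k^{1-\epsilon}$ and $k-n=O(m)$.

\step{The Grid} Consider the copy of $\Alt(k)$ that acts on the first coordinate. Its intersection with $G$ has index at most $2^{\sqrt k}$ in it. By Lemma~\ref{lem:dm}, there is a set $I\subseteq[k]$ of size $n$ such that $G$ contains $\Alt(I)$, acting on the first coordinate only. We index the rows by $I$, and the columns by a set $C\subseteq[k]\setminus I$ of size $m$. Fix a $t$-subset $T_0$ of $[k]$. If $t\ge2$, also fix a set $T$ of $t-2$ points outside $I\cup C$. Put
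\[
\iota(p,a)=\begin{cases}(\{p,a\}\cup T,T_0,\dots,T_0)&\text{if }t\ge2,\\ (\{p\},\{a\},T_0,\dots,T_0)&\text{if }t=1.\end{cases}
\]
In the second case we have $d\ge2$. In both cases, $\iota$ is an alternating grid.

\step{Placements} An element of $G$ consists of a permutation of the coordinates and of $d$ permutations of $[k]$. The resulting placement is determined by the permutation of the coordinates, the images of the points of $[k]\setminus I$ under the first permutation, and the images of the points of $C\cup T_0$ under the others. Indeed, these data determine the image of $I$ as a set. So there are at most $d!\,k^{k-n+d(m+t)}=2^{O(m\log k)}$ placements. Corollary~\ref{cor:grid} gives the theorem, after halving $\delta$.
\end{proof}

\subsection{Subgroups of Small Index}

We now allow arbitrarily many additional variables. To split a $G$-orbit into $H$-orbits, we need the stabilizer of its representative. A certificate can exhibit generators, but it must also show that none is missing. For graphs, Mathon~\cite{Mathon} counts automorphisms using isomorphism tests on graphs with individualized vertices. A circuit for a single group $G$ offers no such tests. We replace them by a standard double counting argument in the Boolean lattice.

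\begin{proof}[Proof of Theorem~\ref{thm:index}]
We view assignments as subsets of $[n]$. Call a set \emph{canonical} if it extends to a satisfying assignment of $\psi$. The canonical member of an orbit $y^G$ can be certified by an element of $G$ that maps $y$ to it, together with a satisfying extension. Two such certificates show whether or not two sets lie in the same $G$-orbit.

\step{Orbit Sizes} For a set $c$, let $\emptyset=c_0\subset c_1\subset\dots\subset c_{|c|}=c$ be obtained by adding its elements in increasing order. Put
\[
u_j=|\{v\notin c_{j-1}:c_{j-1}\cup\{v\}\in c_j^G\}|,\qquad d_j=|\{v\in c_j:c_j\setminus\{v\}\in c_{j-1}^G\}|.
\]
Both numbers are positive. Counting the inclusions between members of $c_{j-1}^G$ and of $c_j^G$ in two ways gives $|c_{j-1}^G|\,u_j=|c_j^G|\,d_j$. Hence $|c^G|=\prod_ju_j/d_j$. So certificates for the canonical forms of $O(n^2)$ sets determine $|c^G|$.

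\step{Certificate} Fix representatives $g_1,\dots,g_s$ of the left cosets of $H$ in $G$. They can be found in the required time by a breadth-first search with membership tests. A certificate for a set $x$ consists of a set $c$ with a satisfying extension, the certificates that determine $|c^G|$, at most $n^2$ generators of a group $A$, and an index $i\in[s]$.

\step{Verifier} The verifier checks the satisfying extension and the certificates for $|c^G|$. It accepts if, in addition,
\begin{enumerate}[nosep]
\item the generators of $A$ belong to $G$ and stabilize $c$, and $|A|\cdot|c^G|=|G|$,
\item $x=c^{g_i}$, and
\item $g_iH$ has the least index in its orbit under left multiplication by $A$.
\end{enumerate}

\step{Correctness of Verifier} If $x$ is accepted, then $c$ is the canonical member of $x^G$. The first condition holds precisely if $A$ is the full stabilizer of $c$ in $G$. Two sets $c^{g}$ and $c^{g'}$ lie in the same $H$-orbit if and only if $AgH=Ag'H$. So the $H$-orbits in $c^G$ correspond to the orbits of $A$ on the left cosets of $H$, and the other two conditions select exactly one set from each of them. This set has a certificate, since every subgroup of $\Sym(n)$ is generated by at most $n^2$ elements. Translating the verifier into CNF, with additional variables for the certificate and the gates, gives the predicate.
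\end{proof}

\section{Upper Bounds}\label{sec:upper}

It remains to show that few additional variables suffice for row symmetry. The following is the usual lexicographic ordering of the rows~\cite{Flener}, with the position of the first difference stored in binary.

\begin{lemma}\label{lem:upper}
The group $\Sym(n)$, acting on the rows of an $n\times n$ Boolean matrix, has a complete SBP with $O(n^3)$ clauses and $O(n\log n)$ additional variables.
\end{lemma}

\begin{proof}
For each $p<n$, introduce a number $j_p\in\{0,\dots,n\}$, written with $\lceil\log(n+1)\rceil$ variables. Exclude each larger value by one clause. For $1\le a\le j\le n$, require that $j_p=j$ implies $x_{p,a}=x_{p+1,a}$. For $0\le j<n$, require that $j_p=j$ implies $x_{p,j+1}=0$ and $x_{p+1,j+1}=1$. As $j_p=j$ is a conjunction of literals, each implication takes two clauses. A matrix has a satisfying extension exactly if its rows are sorted.
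\end{proof}

Together with Theorem~\ref{thm:matrix}, this determines the exponent of the number of additional variables.

\begin{corollary}
For row symmetry on $n\times n$ Boolean matrices, complete SBPs of polynomial size exist with $O(n\log n)$ additional variables, and they require at least $n^{1-o(1)}$ additional variables.
\end{corollary}

\section{Conclusion and Future Work}

No choice of representatives gives short complete predicates for matrices or graphs, as long as the number of additional variables is at most $n^{1-\epsilon}$ (Theorems~\ref{thm:matrix} and~\ref{thm:johnson}). The obstruction is already present in row symmetry, so it does not depend on the difficulty of isomorphism testing. With unrestricted additional variables, Theorem~\ref{thm:index} and its converse from~\cite{ABR} show that a group and its subgroups of polynomial index are equally hard to break, up to a polynomial.

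Our arguments leave the following questions open.
\begin{enumerate}
\item We have not made $\delta$ explicit. Do complete SBPs without additional variables for graphs on $k$ vertices need $2^{\Omega(k)}$ clauses?
\item Does the lower bound persist if a predicate may retain polynomially many members of each orbit? Lemma~\ref{lem:excess} does, but the proofs of Lemmas~\ref{lem:coarse} and~\ref{lem:triangles} use (U) exactly.
\item Can row-column symmetry be broken completely by a CNF formula of polynomial size with $O(n\log n)$ additional variables? By Lemma~\ref{lem:upper}, a negative answer would have to use the column symmetries.
\end{enumerate}

\begin{thebibliography}{99}\small

\bibitem{ABR} M.~Anders, S.~Brenner and G.~Rattan. The complexity of symmetry breaking beyond lex-leader. In \emph{CP 2024}, LIPIcs 307, Article~3. arXiv:2407.04419.

\bibitem{Babai} L.~Babai. Canonical form for graphs in quasipolynomial time: preliminary report. In \emph{STOC 2019}.

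\bibitem{BL} L.~Babai and E.~M. Luks. Canonical labeling of graphs. In \emph{STOC 1983}.

\bibitem{CJS} M.~Codish, M.~Janota and P.~J. Stuckey. Compact partial symmetry breaking for graph search problems. arXiv:2609.21555, 2026.

\bibitem{CGLR} J.~M. Crawford, M.~L. Ginsberg, E.~M. Luks and A.~Roy. Symmetry-breaking predicates for search problems. In \emph{KR 1996}.

\bibitem{DM} J.~D. Dixon and B.~Mortimer. \emph{Permutation Groups}. Springer, 1996.

\bibitem{Flener} P.~Flener, A.~M. Frisch, B.~Hnich, Z.~Kiziltan, I.~Miguel, J.~Pearson and T.~Walsh. Breaking row and column symmetries in matrix models. In \emph{CP 2002}.

\bibitem{FL} L.~Fortnow and S.~Laplante. Circuit lower bounds \`a la Kolmogorov. \emph{Information and Computation} 123, 1995.

\bibitem{Heule} M.~J.~H. Heule. Optimal symmetry breaking for graph problems. \emph{Mathematics in Computer Science} 13, 2019.

\bibitem{IC} A.~Itzhakov and M.~Codish. Breaking symmetries in graph search with canonizing sets. \emph{Constraints} 21, 2016.

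\bibitem{KNW} G.~Katsirelos, N.~Narodytska and T.~Walsh. On the complexity and completeness of static constraints for breaking row and column symmetry. In \emph{CP 2010}.

\bibitem{KvM} A.~R. Klivans and D.~van Melkebeek. Graph nonisomorphism has subexponential size proofs unless the polynomial-time hierarchy collapses. \emph{SIAM Journal on Computing} 31, 2002.

\bibitem{LV} M.~Li and P.~Vit\'anyi. \emph{An Introduction to Kolmogorov Complexity and Its Applications}. Springer, 4th edition, 2019.

\bibitem{LR} E.~M. Luks and A.~Roy. The complexity of symmetry-breaking formulas. \emph{Annals of Mathematics and Artificial Intelligence} 41, 2004.

\bibitem{Mathon} R.~Mathon. A note on the graph isomorphism counting problem. \emph{Information Processing Letters} 8, 1979.

\bibitem{NW} N.~Narodytska and T.~Walsh. Breaking symmetry with different orderings. In \emph{CP 2013}.

\bibitem{PPZ} R.~Paturi, P.~Pudl\'ak and F.~Zane. Satisfiability coding lemma. In \emph{FOCS 1997}.

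\bibitem{Razborov} A.~A. Razborov. Bounded arithmetic and lower bounds in Boolean complexity. In \emph{Feasible Mathematics II}. Birkh\"auser, 1995.

\bibitem{Seress} \'A.~Seress. \emph{Permutation Group Algorithms}. Cambridge University Press, 2003.

\end{thebibliography}

\end{document}
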